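# Sharp Sample Complexity and Error Exponents for Multiclass and Sparse Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider PAC learning in i.i.d. contextual bandits with $K$ actions, a class of $N$ policies, and reward vectors of $L_1$-norm at most $s$. Erez et al. (2026) showed that $O((s/\varepsilon^2+K/\varepsilon)\log(N/\delta))$ samples suffice to find an $\varepsilon$-optimal policy with probability $1-\delta$. Our main result is an explicit algorithm whose failure probability after $T$ rounds is at most

$$N^{\theta}e^{-TE(\theta)}$$

for every class and every $T$. Here $\theta\in(0,1]$ is a parameter and $E$ is Gallager's function for a binary channel determined by $K$, $s$ and $\varepsilon$. This reduces the coefficient of $\log N$ to order $K/(\varepsilon\log(1+K\varepsilon/s))$.

We prove a matching lower bound. For fixed $K,s,\varepsilon$ and $N\to\infty$, the algorithm is optimal up to a factor $1+o(1)$, both for constant $\delta$ and for $\delta=N^{-c}$ with $c$ up to a positive threshold. In the further limit $\varepsilon\to0$ we determine the constant for every $c$. For bandit multiclass classification the answer in this limit is

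$$\frac{2(1-1/K)^2}{\varepsilon^2}\Big(\sqrt{\log N}+\sqrt{\log(1/\delta)}\Big)^2 .$$

## 1 Introduction

In a contextual bandit problem (Auer et al., 2002), a learner repeatedly sees a context, chooses one of $K$ actions, and is told the reward of that action alone. We study the PAC version of the problem. The data are i.i.d., and after $T$ rounds the learner must return a policy that, with probability $1-\delta$, is within $\varepsilon$ of the best of $N$ given policies.

The leading example is *bandit multiclass classification* (Kakade et al., 2008), where the learner guesses a label and learns only whether it was right. Since one label is correct, the reward vector is *sparse*. Erez et al. (2024) and Erez and Koren (2025) showed that sparsity removes the factor $K$ from the $1/\varepsilon^2$ term of the sample complexity. To our knowledge, the best bound for rewards with $\|r\|_1\le s$ is

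$$O\left(\Big(\frac{s}{\varepsilon^2}+\frac K\varepsilon\Big)\log\frac N\delta\right),\tag{1}$$

due to Erez et al. (2026, Theorem 2). Their lower bound, $\widetilde\Omega(s/\varepsilon^2+K/\varepsilon)$, involves neither $N$ nor $\delta$. This leaves open how many samples a large class costs, and how that cost interacts with the confidence.

We show that both questions are governed by a binary channel. Its input indicates whether the learner played the action of the best policy, and equals $1$ with probability $1/K$. Its output is the reward. Gallager (1965) bounded the probability of decoding error for a *random* code over a *known* channel. We prove the same bound for an *arbitrary* policy class and an *unknown* sparse environment, and show that it is asymptotically tight.

### 1.1 Summary of contributions

- **A finite-sample bound.** For each $\theta\in(0,1]$, Algorithm 1 needs at most $\lceil(\theta\log N+\log(1/\delta))/E(\theta)\rceil$ samples (Theorem 1). In particular,
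$$O\left(\frac{K\log N}{\varepsilon\log(1+K\varepsilon/s)}+\Big(\frac s{\varepsilon^2}+\frac K\varepsilon\Big)\log\frac1\delta\right)$$
samples suffice (Corollary 1). This is never of larger order than (1), and its first term is smaller by an unbounded factor as $K\varepsilon/s\to\infty$.

- **Exact optimality.** For every fixed $K,s,\varepsilon$ and constant $\delta$, the minimax sample complexity is $(1+o(1))\log N/C$, where $C$ is the mutual information of the channel. For bandit multiclass classification,
$$C=\frac1K\,\mathrm{kl}\Big(\frac1K+\varepsilon\,\Big\|\,\frac1K\Big)+\frac{K-1}K\,\mathrm{kl}\Big(\frac1K-\frac{\varepsilon}{K-1}\,\Big\|\,\frac1K\Big).$$
The finite-sample bound remains asymptotically exact for $\delta=N^{-c}$ with $c\le c^\star$, where $c^\star>0$ is explicit (Theorem 2).

- **Small $\varepsilon$.** As $\varepsilon\to0$ we find the exact constant for all $c\ge0$ (Theorem 3). At constant confidence, bandit feedback then costs a factor of $4(1-1/K)^2$ over full supervision (Corollary 2).

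Our lower bounds are asymptotic in $N$, and we do not determine the constant when $\varepsilon$ is fixed and $c>c^\star$. Like the algorithm behind (1), ours keeps one weight per policy and returns a randomized policy that need not belong to the class.

### 1.2 Technical overview

**Upper bound via power-mean updates.** We control a negative moment of the weight of the best policy. Doing so for the first negative moment is the idea behind high-probability exploration-by-optimization (Foster et al., 2022), which Erez et al. (2026) use together with separate exploration and exploitation distributions. We use the moment of order $-\theta$ and solve the resulting one-round problem exactly.

When the weighted vote of the policies is uniform over actions, the best update is a tilted Bayes rule for the binary channel. The difficulty is to do equally well for every other vote. The requirement that total weight not increase is an inequality between power means, and we show that tangent lines at the uniform vote satisfy it globally. The proof uses a concavity argument for reward $0$ and a rule of signs for reward $1$.

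**Lower bound via blocking.** The hard instance has independent random policies, one of which is better than the rest. The learner sees their recommendations before acting, so the channel inputs are chosen adaptively. We split time into blocks of length $\sqrt T$. While many candidate policies remain, every string of recommendations is nearly equally represented among them in each block. The learner's choices then have almost no effect on the law of the channel inputs.

### 1.3 Related work

**Contextual bandits.** Our exploration rule mixes a weighted vote with the uniform distribution, as in Exp4 (Auer et al., 2002). Choosing exploration and updates through a one-round game originates with Lattimore and Szepesvári (2020) and Lattimore and György (2021). For adversarial bandits with expert advice, Chase et al. (2025) settled the order of the minimax regret. They also face a learner who sees the advice first, and handle it with an adaptive adversary.

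**Bandit multiclass classification.** The closest work is Erez et al. (2026), which also treats Natarajan classes and semi-bandits. Hanneke et al. (2026) and Zhang et al. (2026) study class-dependent sample complexity in the realizable case. Our results concern agnostic learning of finite classes.

**Sharp constants and exponents.** Independent random experts give the sharp constant for full-information regret (Cesa-Bianchi et al., 1997). For supervised binary classification, Kontorovich and Pinelis (2019) obtain exact minimax lower bounds, and Hendel and Feder (2024) study distribution-dependent error exponents. The function $G_\theta$ below, its tilted distributions, and the method of types are classical (Gallager, 1965; Csiszár and Körner, 2011).

## 2 Problem setup

**Contextual bandits.** Let $K\ge2$, and let $\mathcal D$ be an unknown distribution on $\mathcal X\times[0,1]^K$. In round $t$ a fresh pair $(x_t,r_t)\sim\mathcal D$ is drawn. The learner sees $x_t$, plays $a_t\in[K]$, and observes $r_t(a_t)$.

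For $\pi:\mathcal X\to\Delta([K])$ put $R_{\mathcal D}(\pi)=\mathbb E\langle\pi(x),r\rangle$. Given $\Pi\subseteq[K]^{\mathcal X}$ with $|\Pi|\le N$, let $\pi^\star$ be its best member and put $\mathrm{gap}(\pi)=R_{\mathcal D}(\pi^\star)-R_{\mathcal D}(\pi)$. The learner *fails* if its output has gap greater than $\varepsilon$.

**Reward sparsity.** We assume $\mathbb E\|r\|_1\le s$ for a known $s\in[1,K]$. Let $T^\star(N,\delta)$ be the least $T$ such that every class of at most $N$ policies has a $T$-round learner that fails with probability at most $\delta$ on every such $\mathcal D$. The uniform policy has gap at most $1-1/K$, so we assume $0<\varepsilon<1-1/K$.

**Example: Bandit multiclass classification.** Here $r$ is always a standard basis vector, and $s=1$.

**The reward channel.** Logarithms are natural, and $\mathrm{kl}$ is the KL divergence between Bernoulli laws. Put $\omega=\omega_1=1/K$ and $\omega_0=1-\omega$. A channel is a pair $\mu=(\mu_0,\mu_1)\in[0,1]^2$. For $j,y\in\{0,1\}$ write

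$$\mu_j(1)=\mu_j,\qquad \mu_j(0)=1-\mu_j,\qquad P_\mu(j,y)=\omega_j\mu_j(y).$$

We parametrize channels by their mean $m=\omega_0\mu_0+\omega_1\mu_1$ and their advantage $g=\mu_1-m$:

$$\mu[m,g]=\Big(m-\frac g{K-1},\ m+g\Big),\qquad \mathcal M=\{\mu[m,g]\in[0,1]^2:\ m\le s/K,\ g\ge\varepsilon\}.$$

Define

$$I(\mu)=\sum_j\omega_j\,\mathrm{kl}(\mu_j\|m),\qquad Z_y=\sum_j\omega_j\,\mu_j(y)^{1/(1+\theta)},\qquad G_\theta(\mu)=Z_0^{1+\theta}+Z_1^{1+\theta},$$

$$C=\min_{\mu\in\mathcal M}I(\mu),\qquad E(\theta)=-\log\max_{\mu\in\mathcal M}G_\theta(\mu).$$

Both $C$ and $E(\theta)$ are positive for $\theta>0$, by strict Jensen and compactness.

**Lemma 1.** *For $\theta\in(0,1]$, $G_\theta$ has a unique maximizer $\mu^\theta$ on $\mathcal M$, and $\mu^\theta\in(0,1)^2$. If $s=1$ or $2s/K+\varepsilon\le1$, then $\mu^\theta=\mu[s/K,\varepsilon]$ and $C=I(\mu[s/K,\varepsilon])$.*

The proof is in Appendix D.

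## 3 Algorithmic upper bound via power-mean updates

Fix $\theta\in(0,1]$ and put $n=1/\theta$. Evaluate $\ell_j(y)=\mu_j(y)^{1/(1+\theta)}/Z_y$ at $\mu=\mu^\theta$, so that $\sum_j\omega_j\ell_j(y)=1$. Define $u_*,v_*,b,d$ by

$$u_*=\omega\ell_0(1)^{-\theta},\quad u_*-d=\omega\ell_1(1)^{-\theta},\quad v_*=\omega\ell_0(0)^{-\theta},\quad v_*+b=\omega\ell_1(0)^{-\theta}.$$

All four are positive because $\mu_1>\mu_0$. In terms of the power mean

$$M_h(w,z)=\big[w(z+h)^{-n}+(1-w)z^{-n}\big]^{-1/n},$$

they satisfy $M_{-d}(\omega,u_*)=M_b(\omega,v_*)=\omega$.

**The algorithm.** Evaluate the derivatives of $M_{-d}$ at $(\omega,u_*)$ and those of $M_b$ at $(\omega,v_*)$. Strict Jensen gives $\partial_zM_{-d}>1$. Set

$$\sigma=\max\Big\{0,\ \frac{-\partial_wM_{-d}-d\,\partial_zM_{-d}}{\partial_zM_{-d}-1}\Big\},\qquad q(w)=\omega+\sigma(w-\omega),$$

$$u(w)=u_*+\frac{\sigma-\partial_wM_{-d}}{\partial_zM_{-d}}(w-\omega),\qquad v(w)=\min\Big\{q(w),\ v_*+\frac{\sigma-\partial_wM_b}{\partial_zM_b}(w-\omega)\Big\}.$$

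Given weights $W_t$ on $\Pi$, the *vote* $w_{t,x}(a)$ is the fraction of the total weight held by policies with $\pi(x)=a$.

> **Algorithm 1: Power-Mean Weights**
>
> Initialize $W_1\equiv1/N$. For $t=1,\dots,T$:
>
> 1. Observe $x_t$, and play $a_t=a$ with probability $q(w_{t,x_t}(a))$.
> 2. Draw $y_t\sim\mathrm{Bernoulli}(r_t(a_t))$, and put $w=w_{t,x_t}(a_t)$.
> 3. For each $\pi$, put $j=\mathbf 1\{\pi(x_t)=a_t\}$ and $W_{t+1}(\pi)=W_t(\pi)f_t(\pi)$, where
> $$f_t(\pi)=\Big(\frac{q(w)}{u(w)-dj}\Big)^n\ \text{ if }y_t=1,\qquad f_t(\pi)=\Big(\frac{q(w)}{v(w)+bj}\Big)^n\ \text{ if }y_t=0.$$

**Output policy.** For $\mathbf w\in\Delta([K])$ let $\bar v=\frac1K\sum_av(w_a)$ and

$$p_a(\mathbf w)=\omega+\frac{u(w_a)-v(w_a)-u_*+\bar v}{b+d}.\tag{2}$$

The algorithm returns $\hat\pi(x)=\frac1T\sum_{t=1}^Tp(w_{t,x})$.

**Guarantee.** The following is our main result.

**Theorem 1.** *For every $\theta\in(0,1]$, every $T\ge1$, every class of at most $N$ policies, and every $\mathcal D$ with $\mathbb E\|r\|_1\le s$, Algorithm 1 is well defined and satisfies*

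$$\Pr[\mathrm{gap}(\hat\pi)\ge\varepsilon]\le N^\theta e^{-TE(\theta)}.$$

For comparison with (1), we give an elementary consequence. It also covers the weaker $L_2$ assumption that Erez et al. (2026) allow.

**Corollary 1.** *For every $\eta\in(0,1]$,*

$$T^\star(N,\delta)\le\left\lceil(1+\eta)\frac{2K\log N}{\varepsilon\log(1+K\varepsilon/s)}+\Big(1+\frac1\eta\Big)\Big(\frac{2s}{\varepsilon^2}+\frac{3K}\varepsilon\Big)\log\frac1\delta\right\rceil .$$

*Twice as many samples suffice if only $\mathbb E\|r\|_2^2\le s$ is assumed.*

Since $1/\log(1+z)\le1/z+1/2$, the coefficient of $\log N$ is at most $(1+\eta)(2s/\varepsilon^2+K/\varepsilon)$.

The analysis rests on the next proposition. It says that the tangent lines chosen at the uniform vote are valid at every vote.

**Proposition 1.** *On $[0,1]$ the following hold.*

1. *$q>0$, and the affine function $u-q$ has slope in $[0,d]$.*
2. *$v$ is concave, $v(\omega)=v_*$, and $q(w)-bw\le v(w)\le q(w)$.*
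3. *For $0<w<1$ we have $u(w)>d$, $v(w)>0$, $M_{-d}(w,u(w))\ge q(w)$ and $M_b(w,v(w))\ge q(w)$.*

The proofs are in Appendix A.

## 4 Exact sample complexity via random coding

Say that a sequence $\delta_N$ has *level* $c\in[0,\infty)$ if $\limsup\delta_N<1$ and $\log(1/\delta_N)/\log N\to c$. A constant $\delta$ has level $0$.

**Theorem 2.** *Fix $K,s,\varepsilon$. There is $c^\star>0$, given explicitly in Appendix B, such that for every sequence $\delta_N$ of level $c\le c^\star$,*

$$\lim_{N\to\infty}\frac{T^\star(N,\delta_N)}{\log N}=\begin{cases}1/C,&c=0,\\[4pt] \displaystyle\min_{0<\theta\le1}\frac{\theta+c}{E(\theta)},&0<c\le c^\star.\end{cases}$$

*For $\varepsilon\le1/4$, we have $1/C=\Theta\big(K/(\varepsilon\log(1+K\varepsilon/s))\big)$ with universal constants.*

For small $\varepsilon$ we can remove the restriction on $c$.

**Theorem 3.** *Fix $K,s$ and a sequence $\delta_N$ of any level $c$. Put $m_0=\min\{s/K,1/2\}$ and $V=(K-1)m_0(1-m_0)$. As $\varepsilon\to0$, the lower and upper limits in $N$ of $T^\star(N,\delta_N)/\log N$ both equal*

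$$(1+o(1))\,\frac{2V(1+\sqrt c)^2}{\varepsilon^2}.$$

*The same holds under the assumption $\mathbb E\|r\|_2^2\le s$.*

For integer $s$, our hard instances satisfy $\|r\|_1\le s$ almost surely. For $s=1$ they have $m=1/K$ and one-hot rewards. Theorems 2 and 3 therefore also hold for almost-sure sparsity with integer $s$, and for bandit multiclass classification.

**Corollary 2.** *Fix $K$ and $\delta$. As $N\to\infty$ and then $\varepsilon\to0$, the ratio of the minimax sample complexities of agnostic multiclass classification with bandit feedback and with full supervision tends to $4(1-1/K)^2$. This holds for both the lower and the upper limit in $N$.*

Appendix B derives these results from the lower bound in Appendix C.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire, M. Warmuth. How to use expert advice. *J. ACM*, 1997.
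- Z. Chase, S. Ito, I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.
- I. Csiszár, J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., 2011.
- L. Erez, F. Chen, A. Cohen, T. Koren, Y. Mansour, S. Moran, A. Rakhlin. The sample complexity of multiclass and sparse contextual bandits. arXiv:2605.29645, 2026.
- L. Erez, A. Cohen, T. Koren, Y. Mansour, S. Moran. Fast rates for bandit PAC multiclass classification. *NeurIPS*, 2024.
- L. Erez, T. Koren. From contextual combinatorial semi-bandits to bandit list classification: Improved sample complexity with sparse rewards. arXiv:2502.09257, 2025.
- D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.
- R. Gallager. A simple derivation of the coding theorem and some applications. *IEEE Trans. Inf. Theory*, 1965.
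- S. Hanneke, Q. Meng, S. Moran, A. Shaeiri. PAC learning with bandit feedback: Sharp sample complexity in the realizable setting. arXiv:2605.25678, 2026.
- A. Hendel, M. Feder. Error exponent in agnostic PAC learning. arXiv:2405.00792, 2024.
- S. Kakade, S. Shalev-Shwartz, A. Tewari. Efficient bandit algorithms for online multiclass prediction. *ICML*, 2008.
- S. Karlin. *Total Positivity*, 1968.
- A. Kontorovich, I. Pinelis. Exact lower bounds for the agnostic probably-approximately-correct (PAC) machine learning model. *Ann. Statist.*, 2019.
- T. Lattimore, A. György. Mirror descent and the information ratio. *COLT*, 2021.
- T. Lattimore, C. Szepesvári. Exploration by optimisation in partial monitoring. *COLT*, 2020.
- G. Zhang, Z. Yang, X. Wang. Bandit multiclass PAC learning: Structural baselines and a confidence direct sum. arXiv:2609.29694, 2026.

## A Proofs for Section 3

We first isolate the probabilistic step, which adapts the exponential-moment argument of Foster et al. (2022). Write $\mathbb E_{t-1}$ for expectation given the first $t-1$ rounds.

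**Lemma 2.** *Let $\theta,\beta,\kappa>0$. Suppose that positive weights satisfy $W_1\equiv1/N$ and $W_{t+1}=W_tf_t$, and that their total never increases. Let $\pi_t$ be randomized policies determined by the first $t-1$ rounds, with*

$$\mathbb E_{t-1}\big[f_t(\pi^\star)^{-\theta}\big]\le\beta-\kappa\,(\mathrm{gap}(\pi_t)-\varepsilon).\tag{3}$$

*Then $\frac1T\sum_t\pi_t$ has gap at least $\varepsilon$ with probability at most $N^\theta\beta^T$.*

*Proof.* Let $X_t=f_t(\pi^\star)^{-\theta}$. Since $W_{T+1}(\pi^\star)\le1$, we have $\prod_tX_t\ge N^{-\theta}$. If the average gap is at least $\varepsilon$, then (3) and the AM–GM inequality give $\prod_t\mathbb E_{t-1}X_t\le\beta^T$. On this event the mean-one variable $\prod_t(X_t/\mathbb E_{t-1}X_t)$ is at least $N^{-\theta}\beta^{-T}$. Apply Markov's inequality. ∎

### A.1 Proof of Proposition 1

We use Lemmas 3 and 5 from Appendix D.

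Suppose $\sigma>0$. By construction, $u'=\sigma+d$ and $q$ is tangent at $\omega$ to $w\mapsto M_{-d}(w,u(w))$. Power means are homogeneous, so Lemma 5 applies to $q/d$ and $u/d$. It gives all the claims about $q$ and $u$.

Suppose $\sigma=0$. Then $q\equiv\omega$ and $u'=-\partial_wM_{-d}/\partial_zM_{-d}\in(0,d]$. Since $M_{-d}(w,z)=M_d(1-w,z-d)$, Lemma 3 shows that the solution $z>d$ of $M_{-d}(w,z)=\omega$ is concave in $w$. Its tangent at $\omega$ is $u$, which therefore lies above it. The claims about $u$ follow because $M_{-d}$ increases in $z$.

In both cases, Lemma 3 gives a concave solution $\zeta$ of $M_b(w,\zeta(w))=q(w)$, with $q-bw\le\zeta\le q$ and $\zeta(\omega)=v_*$. The function $v$ is the minimum of $q$ and the tangent to $\zeta$ at $\omega$. Thus $v$ is concave and $v\ge\zeta$, with equality at $\omega$. The remaining claims follow, using continuity at $w=1$. ∎

### A.2 Proof of Theorem 1

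**The algorithm is well defined.** For a vote $\mathbf w$, the numbers $q(w_a)$ are positive and sum to $1$.

If $0<w<1$ in Step 3, the total weight is multiplied by $(q/M_{-d}(w,u))^n$ or $(q/M_b(w,v))^n$. Both are at most $1$ by Proposition 1(3). Letting $w$ tend to the endpoints in that statement gives

$$u(0),\,v(0)\ge q(0),\qquad u(1)-d,\ v(1)+b\ge q(1).$$

So for $w\in\{0,1\}$ the only multiplier in use lies in $(0,1]$.

The $p_a$ sum to $1$ because $u$ is affine. By Proposition 1(1) and 1(2),

$$u(w_a)-v(w_a)\ge(u-q)(0)\ge u_*-\omega-d\omega,\qquad \bar v\ge\omega-b\omega .$$

Substituting in (2) gives $p_a\ge0$.

**One round.** Condition on the past and on $(x_t,r_t)=(x,r)$. Put $\mathbf w=w_{t,x}$, $a^\star=\pi^\star(x)$, $\kappa=b+d$ and $\rho=\|r\|_1/K$. The probability of each action cancels the denominator of $f_t^{-\theta}$. Hence the conditional mean of $f_t(\pi^\star)^{-\theta}$ is

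$$\sum_a\big[r(a)u(w_a)+(1-r(a))v(w_a)\big]+b-\kappa r(a^\star).$$

By (2), $u(w_a)-v(w_a)=\kappa(p_a-\omega)+u_*-\bar v$. The last display therefore equals

$$K(1-\rho)\bar v+K\rho u_*+b-\kappa\big(\rho+r(a^\star)-\langle p,r\rangle\big).$$

Concavity gives $\bar v\le v_*$, and $\rho\le1$. Now average over $(x,r)$. With $\pi_t(x)=p(w_{t,x})$ and $m=\mathbb E\rho\le s/K$, we obtain

$$\mathbb E_{t-1}\big[f_t(\pi^\star)^{-\theta}\big]\le L(m,\mathrm{gap}(\pi_t)),\qquad L(m,g):=K(1-m)v_*+Kmu_*+b-\kappa(m+g).$$

**Comparison with the channel.** The definitions of $u_*,v_*,b,d$ give

$$L(m,g)=\sum_{j,y}P_{\mu[m,g]}(j,y)\,\ell_j(y)^{-\theta}.$$

At $\mu^\theta$ this equals $G_\theta(\mu^\theta)$. At the same point, the derivative of $Z_y^{1+\theta}$ with respect to $\mu_j(y)$ is $\omega_j\ell_j(y)^{-\theta}$. Thus $L$ is the tangent plane of $G_\theta$ at $\mu^\theta$.

Since $\mu^\theta\in(0,1)^2$, a short step from it toward $\mu[m,\varepsilon]$ stays in $\mathcal M$, even if $\mu[m,\varepsilon]$ lies outside the unit square. First-order optimality gives $L(m,\varepsilon)\le e^{-E(\theta)}$. So (3) holds with $\beta=e^{-E(\theta)}$, and Lemma 2 completes the proof. ∎

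### A.3 Proof of Corollary 1

Put $z=K\varepsilon/s$, $\Lambda=1+\log(1+z)$ and $\phi(\lambda)=(1-\lambda)^{-n}-1-n\lambda$. Define

$$\Gamma=\frac s{K^2}\max_{0\le\lambda<1}\big[\lambda z-\theta\phi(\lambda)\big]=\frac s{K^2}\int_0^z\Big(1-(1+t)^{-\theta/(1+\theta)}\Big)dt.$$

The equality holds because the integrand is the inverse function of $\theta\phi'$. Using $1-e^{-t}\ge t/(1+t)$ and $\int_0^z\log(1+t)\,dt\ge\frac z2\log(1+z)$, we get

$$\Gamma\ge\frac{\theta\varepsilon\log(1+z)}{2K(1+\theta\Lambda)}.\tag{4}$$

Let $\lambda$ attain the maximum.

**The $L_1$ assumption.** Hölder's inequality gives $G_\theta(\mu)\le\sum_{j,y} P_\mu(j,y)F_j(y)^{-\theta}$ for every positive $F$ with $\sum_j\omega_jF_j(y)=1$ for both $y$. Take $F_j(0)=1$ and $F_j(1)=(1-\lambda j)^{-n}/A$, where $A=1+\omega(n\lambda+\phi(\lambda))$. Since $1\le A^\theta\le1+\theta(A-1)$, every $\mu\in\mathcal M$ satisfies

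$$G_\theta(\mu)\le1-m+A^\theta(m-\omega\lambda\mu_1)\le1-\omega\big(\lambda g-\theta m\phi(\lambda)\big)\le1-\Gamma .$$

Hence $E(\theta)\ge\Gamma$. Apply Theorem 1 and (4) with $\theta=\eta/\Lambda$, and use $\Lambda/\log(1+z)\le3/2+1/z$.

**The $L_2$ assumption.** Play $a$ with probability $q_a=(w_a+\omega)/2$, and put $\kappa=\lambda\omega/2$. Multiply the weights of the policies recommending $a_t$ by $(1-\kappa r(a_t)/q_{a_t})^{-n}$, then rescale all weights to their previous total. Take $\pi_t(x)=w_{t,x}$.

Bounding the normalizer as above, the mean of $f_t(\pi^\star)^{-\theta}$ given the past and $(x,r)$ is at most

$$1-\kappa\big(r(a^\star)-\langle\mathbf w,r\rangle\big)+\theta\sum_aq_aw_a\,\phi(\kappa r(a)/q_a).$$

The power series of $\phi$ gives $\phi(t\lambda)\le t^2\phi(\lambda)$ for $t\in[0,1]$. Since $q_a\ge\omega/2$ and $w_a\le2q_a$, the sum is at most $\|r\|_2^2\,\phi(\lambda)/(2K^2)$. Thus (3) holds with $\beta=1-\Gamma/2$, and Lemma 2 applies. ∎

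## B Proofs for Section 4

For a distribution $\tau$ on $\{0,1\}^2$ define

$$\Psi(\tau)=\sum_{j,y}\tau(j,y)\log\frac{\tau(j\mid y)}{\omega_j}.$$

This function is continuous, and $\Psi(P_\mu)=I(\mu)$.

### B.1 Proof of Theorem 2

For $(\theta,\mu)\in[0,1]\times\mathcal M$, consider the tilted distribution

$$\tau_{\theta,\mu}(j,y)=\omega_j\,\mu_j(y)^{1/(1+\theta)}Z_y^\theta/G_\theta(\mu).$$

The function $\Psi(\tau_{\theta,\mu})$ is continuous and positive on this compact set, and equals $I(\mu)$ at $\theta=0$.

At $\mu=\mu^\theta$, write $\tau_\theta$ for this distribution, and put $\psi_\theta=\Psi(\tau_\theta)$ and $D_\theta=\mathrm{KL}(\tau_\theta\|P_{\mu^\theta})$. We have $\tau_\theta(j\mid y)=\omega_j\ell_j(y)$ and $\tau_\theta/P_{\mu^\theta}=\ell^{-\theta}e^{E(\theta)}$. Therefore

$$E(\theta)=\theta\psi_\theta+D_\theta.\tag{5}$$

Uniform continuity gives $\liminf_{\theta\to0}\psi_\theta\ge C$ and $\lim_{\theta\to0}E(\theta)=0$. For every $\theta\in(0,1]$, Theorem 1 gives

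$$\limsup_N\frac{T^\star(N,\delta_N)}{\log N}\le\frac{\theta+c}{E(\theta)}.\tag{6}$$

**The case $c=0$.** By (5), the right side of (6) is at most $1/\psi_\theta$. Letting $\theta\to0$ gives the upper bound $1/C$. Theorem 4(i) gives the matching lower bound, since $\mathcal M\cap(0,1)^2$ is dense in $\mathcal M$.

**The case $c>0$.** Define $c^\star=D_1/\psi_1$, which is positive because $\ell$ is not constant. Uniqueness and compactness make $\mu^\theta$ continuous in $\theta\in(0,1]$. So $D_\theta/\psi_\theta$ is continuous, and by (5) it tends to $0$ as $\theta\to0$.

For $c\le c^\star$ there is thus a $\theta$ with $D_\theta=c\psi_\theta$. For this $\theta$, the right side of (6) equals $1/\psi_\theta$. Theorem 4(ii), applied to $\mu^\theta$ and $\tau_\theta$, gives the same value as a lower bound. In particular, this $\theta$ attains the minimum in the statement.

**The order of $C$.** Put $z=K\varepsilon/s$. Corollary 1 gives $1/C\le2K/(\varepsilon\log(1+z))$.

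For $\varepsilon\le1/4$, take $\mu=\mu[m_0,\varepsilon]$ with $m_0=\min\{s/K,1/2\}$. Then $\mu_0\ge m_0/2\ge s/(4K)$, $\mu_1\le3/4$ and $\mu_1-\mu_0\le2\varepsilon$. Bounding each KL divergence by its symmetrization gives

$$C\le I(\mu)\le\frac\varepsilon K\log\frac{\mu_1(1-\mu_0)}{\mu_0(1-\mu_1)}\le\frac{2\varepsilon}K\log(1+8z)\le\frac{16\varepsilon}K\log(1+z).\qquad∎$$

### B.2 Proof of Theorem 3

**Lower bound.** For $g,g'\in[0,\varepsilon]$, Taylor expansion of $\mathrm{kl}$ gives

$$\mathrm{KL}\big(P_{\mu[m_0,g]}\,\|\,P_{\mu[m_0,g']}\big)=(1+o(1))\frac{(g-g')^2}{2V}.$$

For $g'=0$ the left side is $I(\mu[m_0,g])$. Apply Theorem 4 with $\mu=\mu[m_0,\varepsilon]$. If $c=0$, use part (i). If $c>0$, use part (ii) with $\tau=P_{\mu[m_0,\,\varepsilon/(1+\sqrt c)]}$. Both terms of the minimum are then $(1+o(1))\,2V(1+\sqrt c)^2/\varepsilon^2$.

**Upper bound.** Assume only $\mathbb E\|r\|_2^2\le s$. Fix any $\theta>0$, possibly larger than $1$, and put

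$$n=\frac1\theta,\qquad\kappa=\frac{\varepsilon}{(n+1)V},\qquad q_a=\frac{\omega^2+(1-2\omega)w_a}{\omega_0}.$$

The $q_a$ sum to $1$, are at least $\omega^2$, and satisfy $w_a(1-w_a)\le\omega_0q_a$. For a constant $A$ chosen below, let

$$h_a=\kappa(r(a)-m_0),\qquad \alpha_a=\tfrac{n+1}2\,\omega_0h_a^2+A\kappa^3.$$

Play $a\sim q$. With $j=\mathbf 1\{\pi(x)=a\}$, use the multiplier

$$f_t(\pi)=\Big(\frac{q_a}{q_a+\alpha_a+(w_a-j)h_a}\Big)^n.$$

Under the normalized weights, the denominator has mean $q_a+\alpha_a\ge\omega^2$ and variance $w_a(1-w_a)h_a^2$, and is within $\kappa$ of its mean. By Taylor expansion, for small $\kappa$ its power mean of order $-n$ is at least

$$q_a+\alpha_a-\frac{(n+1)w_a(1-w_a)h_a^2}{2q_a}-A_0\kappa^3,$$

where $A_0$ depends only on $K$ and $\theta$. With $A=A_0$ this is at least $q_a$, so the total weight does not increase.

Given the past and $(x,r)$, the mean of $f_t(\pi^\star)^{-\theta}$ is

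$$1-\kappa\big(r(a^\star)-\langle\mathbf w,r\rangle\big)+\sum_a\alpha_a.$$

Since $r(a)\ge r(a)^2$,

$$\mathbb E\sum_a(r(a)-m_0)^2\le Km_0^2+(1-2m_0)s=Km_0(1-m_0).$$

So (3) holds for $\pi_t(x)=w_{t,x}$ with

$$\beta=1-\kappa\varepsilon+\tfrac{n+1}2V\kappa^2+KA\kappa^3=1-\frac{\theta}{1+\theta}\cdot\frac{\varepsilon^2}{2V}+O(\varepsilon^3).$$

By Lemma 2, the upper limit of $T^\star/\log N$ is at most $(1+o(1))\,2V(1+\theta)(1+c/\theta)/\varepsilon^2$. Finally, $\inf_{\theta>0}(1+\theta)(1+c/\theta)=(1+\sqrt c)^2$. ∎

### B.3 Proof of Corollary 2

By Theorem 3, the coefficient of $\log N/\varepsilon^2$ under bandit feedback tends to $2(1-1/K)^2$.

With full supervision, apply Hoeffding's inequality to all upper deviations and to the lower deviation of $\pi^\star$. This shows that empirical risk minimization succeeds once

$$T\ge\frac{\big(\sqrt{\log(2N/\delta)}+\sqrt{\log(2/\delta)}\big)^2}{2\varepsilon^2}.$$

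Conversely, a supervised learner must handle instances with two labels, where the two kinds of feedback are equivalent. Theorem 3 with $K=2$ then shows that the coefficient $1/2$ is tight. Dividing the two coefficients gives the claim. ∎

## C Lower bound

**Theorem 4.** *Fix $K,s,\varepsilon$, a channel $\mu\in\mathcal M\cap(0,1)^2$, and a sequence $\delta_N$ of level $c$. Then $\liminf_NT^\star(N,\delta_N)/\log N$ is at least*

*(i) $1/I(\mu)$, and*

*(ii) $\min\{1/\Psi(\tau),\ c/\mathrm{KL}(\tau\|P_\mu)\}$ for every distribution $\tau$ on $\{0,1\}^2$, provided $c>0$.*

*Proof.* Write $\mu=\mu[m,g]$. Both bounds are continuous in $\mu$, so we may increase $g$ slightly, keeping $m$ fixed, and assume $g>\varepsilon$.

**The instances.** Let $x$ be uniform on $[K]^N$, and let $\pi_i(x)=x(i)$ for $i\in[N]$. Under $\mathcal D_i$ the rewards are binary, with mean $\mu_1$ at action $x(i)$ and mean $\mu_0$ elsewhere.

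To couple the rewards, partition $[0,Km)$ into one interval per action, of length equal to that action's mean. Reward the actions whose intervals meet a uniformly random translate of $\mathbb Z$. Then $\mathbb E\|r\|_1=Km\le s$ and $\|r\|_1\in\{\lfloor Km\rfloor,\lceil Km\rceil\}$.

Draw the true index $i^\star$ uniformly from $[N]$. By conditioning on its random seed, we may assume that the learner is deterministic.

**An output suits few indices.** The functions $x\mapsto e_{x(i)}-\omega\mathbf 1$ are orthogonal in $L^2(x;\mathbb R^K)$ and have norm at most $1$. Let $\alpha_i$ be their inner products with an output $\hat\pi$. Bessel's inequality gives $\sum_i\alpha_i^2\le1$.

Under $\mathcal D_i$ we have $\mathrm{gap}(\hat\pi)=g-(\mu_1-\mu_0)\alpha_i$, so success requires $\alpha_i\ge g-\varepsilon$. Hence any output succeeds for at most $(g-\varepsilon)^{-2}$ indices.

**Blocks and candidates.** In case (i), set $\tau=P_\mu$. Fix $\lambda>0$ strictly below the claimed bound, and fix $\psi$ with $\Psi(\tau)<\psi<1/\lambda$. Put

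$$k=\lfloor\sqrt{\lambda\log N}\rfloor,\qquad T=k^2,\qquad\xi=k^{-2},\qquad N_0=K^{2k}\xi^{-3}.$$

Split the rounds into $k$ blocks of length $k$. The *type* of an index $i$ in a block is the empirical distribution of the pairs $(\mathbf 1\{a_t=x_t(i)\},\,r_t(a_t))$ over that block. Let $S_l$ be the set of indices with the same type as $i^\star$ in each of the first $l$ blocks.

Let $\mathcal F_l$ record the transcript and the types of $i^\star$ through block $l$. The likelihood of a transcript under $\mathcal D_i$ depends on $i$ only through its types. So $i^\star$ is uniform on $S_l$ given $\mathcal F_l$.

Call block $l$ *balanced* if each string in $[K]^k$ is the sequence of recommendations of at least $(1-\xi)K^{-k}|S_{l-1}|$ members of $S_{l-1}$. The contexts of this block are independent of $(\mathcal F_{l-1},i^\star)$. If $|S_{l-1}|\ge N_0$, Chebyshev's inequality and a union bound show that the block is unbalanced with conditional probability at most $K^{2k}/(\xi^2N_0)=\xi$.

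**One balanced block.** Condition on $\mathcal F_{l-1}$ and on balanced contexts for block $l$. A reward string $\mathbf y\in\{0,1\}^k$ determines all the learner's actions in the block. For any $\mathbf j\in\{0,1\}^k$, the fraction of $S_{l-1}$ that agrees with these actions exactly in the rounds where $j_t=1$ is at least $(1-\xi)\prod_t\omega_{j_t}$. This has two consequences.

First, the probability that $i^\star$ has agreement pattern $\mathbf j$ and the rewards are $\mathbf y$ is at least $(1-\xi)\prod_tP_\mu(j_t,y_t)$.

Second, suppose $i^\star$ has type $\tau'$ in the block. The sum of $\prod_t\omega_{j_t}$ over patterns that have this type jointly with $\mathbf y$ is a product of two binomial probabilities, one for each reward value. For integers $0\le f\le e$ with $e\ge1$, the standard type estimate is

$$\Pr[\mathrm{Bin}(e,\omega)=f]\ge(e+1)^{-1}\exp\big(-e\,\mathrm{kl}(f/e\,\|\,\omega)\big).$$

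Applying it to both factors gives

$$|S_l|\ge(1-\xi)(k+1)^{-2}\exp(-k\Psi(\tau'))\,|S_{l-1}|.\tag{7}$$

**All blocks.** Call a block *good* if it is balanced and the type $\tau'$ of $i^\star$ satisfies $\Psi(\tau')\le\psi$. We have $N\ge\exp(k^2/\lambda)$, $\psi<1/\lambda$ and $\log N_0=O(k)$. So for large $N$, (7) gives $|S_l|\ge N_0$ whenever the first $l\le k$ blocks are good.

Let $\beta_k$ be the probability that the empirical distribution of $k$ independent draws from $P_\mu$ has $\Psi\le\psi$. Given that all earlier blocks are good, the next one is good with probability at least $(1-\xi)^2\beta_k$.

If all blocks are good, the success probability given $\mathcal F_k$ is at most $(g-\varepsilon)^{-2}/N_0=o(1)$. Hence the learner fails with probability at least

$$(1-o(1))(1-\xi)^{2k}\beta_k^k=(1-o(1))\,\beta_k^k.$$

In case (i), $\Psi\le\psi$ on a neighborhood of $P_\mu$. Hoeffding's inequality gives $\beta_k\ge1-\exp(-\Omega(k))$. The failure probability tends to $1$ and eventually exceeds $\delta_N$.

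In case (ii), choose empirical distributions $\tau_k\to\tau$ with denominator $k$. For large $k$,

$$\beta_k\ge(k+1)^{-4}\exp\big(-k\,\mathrm{KL}(\tau_k\|P_\mu)\big).$$

The failure probability is then at least $N^{-\lambda\,\mathrm{KL}(\tau\|P_\mu)-o(1)}$, which eventually exceeds $\delta_N=N^{-c+o(1)}$.

In both cases $T^\star(N,\delta_N)>k^2=(\lambda-o(1))\log N$ for large $N$. Let $\lambda$ increase to the claimed bound. ∎

## D Technical lemmas

*Proof of Lemma 1.* The convex set $\mathcal M$ meets $(0,1)^2$, for instance at $\mu[\omega,\varepsilon]$. Suppose $\mu\in\mathcal M$ lies on the boundary of the square, and move a distance $t$ toward that point. Both $Z_y$ are positive. Each vanishing $\mu_j(y)$ contributes a gain of order $t^{1/(1+\theta)}$ to $G_\theta$, while all other changes are $O(t)$. So every maximizer lies in $(0,1)^2$.

Each $Z_y^{1+\theta}$ is a power mean of order less than $1$ in $(\mu_0(y),\mu_1(y))$. It is concave, and strictly so except along rays from the origin. No direction is parallel to both $(\mu_0,\mu_1)$ and $(1-\mu_0,1-\mu_1)$ when $\mu_0\ne\mu_1$. So the maximizer is unique.

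For fixed $m$, the function $G_\theta$ is concave in $g$ and attains its maximum value $1$ at $g=0$. It is therefore nonincreasing for $g\ge0$.

Next we show that $\partial_mG_\theta\ge0$ when $0<\mu_0<\mu_1$ and $\mu_0+\mu_1\le1$. With $\ell$ evaluated at $\mu$, put

$$\gamma(t)=\log(\omega_0+\omega e^t),\qquad F(t)=\theta\gamma(t)+\gamma(-\theta t),\qquad t_y=\log\frac{\ell_1(y)}{\ell_0(y)}.$$

Then $t_1\ge-t_0>0$ and

$$\partial_mG_\theta=\sum_j\omega_j\big[\ell_j(1)^{-\theta}-\ell_j(0)^{-\theta}\big]=e^{F(t_1)}-e^{F(t_0)}.$$

Convexity of $\gamma$ makes $F$ nondecreasing on $[0,\infty)$. Moreover $\gamma''(t)=\omega\omega_0/(\omega_0e^{-t/2}+\omega e^{t/2})^2$ and $\omega\le\omega_0$. So $H(t)=\gamma(t)-\gamma(-t)$ is convex on $[0,\infty)$, with $H(0)=0$. It follows that $F(t)-F(-t)=\theta H(t)-H(\theta t)\ge0$ for $t\ge0$. Hence $F(t_1)\ge F(-t_0)\ge F(t_0)$.

Under either hypothesis of the lemma, $\mu_0+\mu_1\le1$ for every channel $\mu[m,\varepsilon]$ with $m\le s/K$. So $\mu[s/K,\varepsilon]$ maximizes every $G_\theta$. It also minimizes $I=\lim_{\theta\to0}-\theta^{-1}\log G_\theta$. ∎

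The next lemma handles the update after a zero reward.

**Lemma 3.** *Let $n\ge1$ and $h>0$, and let $q$ be affine and nondecreasing with $q(0)>0$. For $w\in[0,1)$, let $\zeta(w)>0$ solve $M_h(w,\zeta(w))=q(w)$. Then $\zeta$ is concave and $q(w)-hw\le\zeta(w)\le q(w)$.*

*Proof.* The function $M=M_h$ increases in $z$ from $0$ to $\infty$, with positive derivative. So $\zeta$ is well defined and smooth. The bounds follow from $z\le M\le z+hw$.

Fix $w_1\in(0,1)$. Let $z(w)$ be the tangent to $\zeta$ at $w_1$, let $\lambda$ be its slope, and put $f(w)=M(w,z(w))$. Differentiating $M(w,\zeta(w))=q(w)$ twice shows that, at $w_1$,

$$f'=q'\ge0,\qquad f''+\partial_zM\cdot\zeta''=0.$$

It suffices to prove $f''(w_1)\ge0$.

*Case $\lambda\le0$.* Put $S_k=w(z+h)^{-k}+(1-w)z^{-k}$ and $D_k=z^{-k}-(z+h)^{-k}$. Along the tangent,

$$S_n'=-D_n+n|\lambda|S_{n+1},\qquad S_n''=n|\lambda|\big[(n+1)|\lambda|S_{n+2}-2D_{n+1}\big].$$

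Since $f=S_n^{-1/n}$ and $f'(w_1)\ge0$, we have $n|\lambda|S_{n+1}\le D_n$ at $w_1$. Using $n\ge1$,

$$(n+1)|\lambda|S_{n+2}\le2n|\lambda|S_{n+1}/z\le2D_n/z\le2D_{n+1}.$$

Thus $S_n''(w_1)\le0$. As $t\mapsto t^{-1/n}$ is convex and decreasing, $f''(w_1)\ge0$.

*Case $\lambda>0$.* Write $M=z(1-w\chi(z))^{-1/n}$, where

$$\chi(z)=1-(1+h/z)^{-n}=\mathbb E\big[1-e^{-X/z}\big]$$

and $X$ is a Gamma variable with shape $n$ and scale $h$. With $Y=X/z$,

$$(z\chi)'=\mathbb E\big[1-e^{-Y}(1+Y)\big],\qquad(z^2\chi)''=\mathbb E\big[2-e^{-Y}(2+2Y+Y^2)\big].$$

So $z\chi$ is increasing and concave, and $z^2\chi$ is convex.

Because $z\chi$ increases, $M(tw,tz)/t$ increases in $t$. This gives $w\,\partial_wM+z\,\partial_zM\ge M$. At $w_1$ we also have $\partial_wM+\lambda\,\partial_zM=q'<M/w_1$. Hence $\lambda<z(w_1)/w_1$, that is, $z(0)>0$.

It follows that $H=wz\chi(z)=\big(z^2\chi(z)-z(0)\,z\chi(z)\big)/\lambda$ is convex along the tangent. Finally, $f=z(1-H/z)^{-1/n}$. This is the perspective of a convex increasing function, so it is jointly convex in $(z,H)$ and increasing in $H$. Therefore $f$ is convex near $w_1$. ∎

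For the update after a unit reward we use a rule of signs. It is an instance of variation diminishing (Karlin, 1968), and we include the usual proof by Rolle's theorem.

**Lemma 4.** *Let $\nu$ be a finite signed measure on a compact interval $J$. Suppose $Q\,d\nu\ge0$ for a polynomial $Q$ of degree $k$ whose roots all lie in $J$. For $\beta>0$, consider $\Phi(y)=\int(1-ty)^{-\beta}d\nu(t)$ on the interval where $1-ty>0$ for all $t\in J$. Then $\Phi$ vanishes identically or has at most $k$ zeros, counted with multiplicity.*

*Proof.* For $k=0$ the measure has one sign and the claim is clear. Otherwise let $t_0$ be a root of $Q$. Then

$$\frac d{dy}\big[(1-t_0y)^\beta\Phi(y)\big]=\beta(1-t_0y)^{\beta-1}\int(1-ty)^{-\beta-1}(t-t_0)\,d\nu(t).$$

By induction, the last integral vanishes identically or has at most $k-1$ zeros. In the first case $(1-t_0y)^\beta\Phi$ is constant. In the second, apply Rolle's theorem. ∎

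**Lemma 5.** *Let $n\ge1$ and $\sigma>0$. Let $q$ and $u$ be affine with slopes $\sigma$ and $\sigma+1$. Suppose that $u(\omega)>1$ and that $q$ is tangent at $\omega$ to $w\mapsto M_{-1}(w,u(w))$. Then $q(0)>0$, and for all $w\in(0,1)$ we have $u(w)>1$ and $M_{-1}(w,u(w))\ge q(w)$.*

*Proof.* **Change of variables.** Let $w_\circ<\omega$ be the root of $q$. Put $B=u(w_\circ)$ and $U=1+1/\sigma$, so that $u=Uq+B$. The function $u-q$ is increasing, and $q(\omega)=M_{-1}(\omega,u(\omega))>u(\omega)-1$. Hence $B<1$.

Set $y=1/(Uq(w))$, so that $w=w_\circ+1/((\sigma+1)y)$. The condition $u(w)>1$ becomes $0<y<1/(1-B)$. Define

$$\Phi(y)=U^n\Big[w\Big(\frac q{u-1}\Big)^n+(1-w)\Big(\frac qu\Big)^n-1\Big].$$

For $w\in(0,1)$ with $u(w)>1$, the inequality $M_{-1}\ge q$ is equivalent to $\Phi\le0$. Tangency gives a zero $y_0\in(0,1/(1-B))$ of multiplicity at least two.

Substituting $u/q=U(1+By)$ and $(u-1)/q=U(1-(1-B)y)$ yields

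$$\Phi(y)=\frac n{\sigma+1}\int_{-B}^{1-B}\frac{dt}{(1-ty)^{n+1}}+\frac{w_\circ}{(1-(1-B)y)^n}+\frac{1-w_\circ}{(1+By)^n}-U^n.\tag{8}$$

This extends $\Phi$ through $y=0$. By Bernoulli's inequality,

$$\Phi(0)=\frac n{\sigma+1}+1-\Big(1+\frac1\sigma\Big)^n<0.$$

**Integral representation.** Differentiating $\xi^n(1-a\xi y)^{-n}$ in $\xi$ shows that

$$(1-ay)^{-n}=\int_0^1n\xi^{n-1}(1-a\xi y)^{-n-1}d\xi .$$

Apply this with $a=1-B$ and $a=-B$. We obtain $\Phi(y)=\int(1-ty)^{-n-1}d\nu(t)$ for a signed measure $\nu$ on $J=[\min\{0,-B\},\,1-B]$. Its only possible atom is at $0$, and this atom is negative when $B\ne0$.

On $(\max\{0,-B\},\,1-B)$, the density of $\nu$ is

$$\frac n{\sigma+1}+\frac{w_\circ\,n\,t^{n-1}}{(1-B)^n}.$$

It is positive if $w_\circ\ge0$, and nonincreasing otherwise because $n\ge1$. So there is a point $t_2$ in the closure of this interval such that the density is nonnegative before $t_2$ and nonpositive after it.

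**Counting zeros.** Suppose $B\le0$. On $(0,-B)$ the density is a constant multiple of $t^{n-1}$. Take $t_1=-B$ if that multiple is negative, and $t_1=0$ otherwise. Then $(t-t_1)(t_2-t)\,d\nu\ge0$. By Lemma 4, $\Phi$ has at most two zeros on $(-\infty,1/(1-B))$.

Suppose $0<B<1$. The density on $(-B,0)$ is positive, so $t^2(t_2-t)\,d\nu\ge0$. By Lemma 4, $\Phi$ has at most three zeros on $(-1/B,1/(1-B))$. One of them is negative, since $\Phi(0)<0$ and (8) tends to $+\infty$ as $y\downarrow-1/B$.

In both cases $y_0$ is the only zero in $[0,1/(1-B))$, and its multiplicity is exactly two. Hence $\Phi\le0$ on this interval, and $M_{-1}(w,u(w))\ge q(w)$ for every $w\in(0,1)$ with $u(w)>1$.

**The domain.** Suppose $u(w_1)=1$ for some $w_1\in(0,\omega)$. As $w\downarrow w_1$, the power mean tends to $0$ while $q(w)\to(1-B)/U>0$. This contradicts the inequality just proved. So $u>1$ on $(0,1)$, and $q(0)=(u(0)-B)/U>0$. ∎
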